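# Range of validity of Beenakker's inverse-kernel correlator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beenakker [Nucl. Phys. B422 (1994) 515] argued that for a general pair interaction the smoothed eigenvalue correlator is $1/\beta$ times the inverse of the interaction kernel. We prove this, with Gaussian fluctuations, for every $\beta>0$ and every continuous positive definite interaction on a compact set. We assume a continuous potential whose equilibrium density is unique, has finite entropy and has path-connected support. The test functions are potentials of bounded relative changes of that density. We then show that boundedness cannot be relaxed to any growth condition: on the circle the rule fails, for all $\beta$, for positive definite repulsions that diverge arbitrarily slowly. For $\beta>2$ it also fails for positive definite interactions uniformly close to the logarithm, with a variance as large as $N^{2-o(1)}$ along a subsequence.

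## 1. Introduction

Eigenvalue fluctuations are commonly modelled by a classical gas at a fixed inverse temperature $\beta>0$,
$$
P(\lambda_1,\dots,\lambda_N)\propto\exp\Big[-\beta\sum_{i<j}u(\lambda_i,\lambda_j)-\beta N\sum_iV(\lambda_i)\Big]. \tag{1}
$$
The Wigner–Dyson ensembles have $u=-\ln|x-y|$. For large $N$ the particles follow the equilibrium measure $\mu$, the probability measure that minimizes
$$
I(\nu)=\tfrac12\iint u\,d\nu\,d\nu+\int V\,d\nu .
$$
The smoothed correlator describes the limiting covariance of the linear statistics $X_N(f)=\sum_if(\lambda_i)-N\int f\,d\mu$.

Brézin and Zee [1] found that for unitary ensembles whose spectrum is one interval, this covariance depends only on the end points. Beenakker [2] explained the result by differentiating the equilibrium condition with respect to $V$. In his concluding section he extended the argument to general $u$, and obtained $1/\beta$ times the inverse kernel. Call a signed measure *neutral* if its total mass is zero. For neutral $\sigma$ on the support of $\mu$, his rule reads
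$$
f(x)=\int u(x,y)\,d\sigma(y)\quad\Longrightarrow\quad
\operatorname{Var}X_N(f)\to\frac1\beta\iint u\,d\sigma\,d\sigma . \tag{2}
$$
The same reasoning predicts that all higher cumulants vanish. It interchanges a derivative with the large-$N$ limit, and it uses nothing about the kernel except that it can be inverted. Since a variance is non-negative, the natural setting is that of *positive definite* $u$, meaning $\iint u\,d\sigma\,d\sigma\ge0$ for all neutral $\sigma$.

The rule is a theorem for the logarithm with regular potentials [3,4], and for analytic perturbations of the logarithm [5]. There are corresponding theorems for the planar Coulomb gas [6] and the circular Riesz gas [7]. These proofs rely on loop equations or transport, and so on the particular form of the kernel. Connectedness of the support is needed even for the logarithm [8]. For the bounded kernels $-|x-y|^s$, variance formulas have been worked out in Refs. [9,10]. For general kernels, the central limit theorems that I know of concern the high-temperature scaling $\beta\sim1/N$, where the covariance is different [11].

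The purpose of this paper is to find out how far positive definiteness alone carries the rule. For bounded interactions we need no derivatives, convexity or translation invariance.

**Theorem 1.** *Let $D\subset\mathbb R^d$ be compact, and let (1) be a density with respect to a finite measure $dx$ on $D$. Let $u$ be continuous, symmetric and positive definite, and let $V$ be continuous. Suppose that $I$ has a unique minimizer $\mu=\rho\,dx$, that $\int\rho|\ln\rho|\,dx<\infty$, and that the support of $\mu$ is path-connected. Let $\sigma=\psi\mu$ be neutral, with $\psi$ bounded, and let $f=\int u(\cdot,y)\,d\sigma(y)$ on $D$. Then for every $\beta>0$ and real $t$,*
$$
\ln E\,e^{tX_N(f)}\to t\int\Big[\tfrac12u(x,x)-\frac1\beta\ln\rho(x)\Big]d\sigma(x)+\frac{t^2}{2\beta}\iint u\,d\sigma\,d\sigma . \tag{3}
$$

The counterexamples live on the circle $\mathbb T=\mathbb R/\mathbb Z$, with $V=0$ and an even interaction $u(x-y)$. Write $e(x)=e^{2\pi ix}$ and $T_k=\sum_ie(k\lambda_i)$, and let $c_k=\int u(x)e(-kx)\,dx$. All $c_k$ with $k\ge1$ will be positive, and $\mu$ will be uniform. Rotation invariance gives
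$$
\operatorname{Var}X_N(f)=\sum_{k\ne0}|\hat f_k|^2\,E|T_k|^2, \tag{4}
$$
and the rule says that $E|T_k|^2\to1/(\beta c_k)$. Theorem 1 confirms this whenever $u$ is continuous.

**Theorem 2.** *Let $L:(0,\frac12]\to[1,\infty)$ tend to infinity at $0$, however slowly. There is an even integrable $u$, smooth away from $0$ and non-increasing on $(0,\frac12]$, with $|u|\le L$ there and $c_k>0$ for all $k\ge1$, such that*
$$
\limsup_{N\to\infty}\operatorname{Var}\sum_i\cos2\pi\lambda_i=\infty\qquad\text{for every }\beta>0 .
$$

**Theorem 3.** *Let $\beta>2$ and $\omega_N\to\infty$, and let $f$ be a smooth real function that is not a trigonometric polynomial. There is a continuous even function $h$, of arbitrarily small supremum norm, such that $u=-\ln|2\sin\pi x|+h$ satisfies*
$$
\frac{c(\beta)}{k}\le c_k\le\frac1{2k}\qquad(k\ge1),
$$
*with $c(\beta)>0$, while $\operatorname{Var}X_N(f)\ge N^2/\omega_N$ for infinitely many $N$.*

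The logarithm itself has $c_k=1/2k$. In Theorem 3 the rule therefore predicts a finite variance, comparable to the Wigner–Dyson value. The lower bound cannot be improved, because the law of large numbers gives $\operatorname{Var}X_N(f)=o(N^2)$.

## 2. Method of single-particle moves

To prove Theorem 1 we determine how the fluctuating potential responds when one particle is moved. We then deduce the response to moving a fraction of a particle, which identifies the Gaussian law.

### 2.1 Exponential moments

Complete the neutral measures, modulo null vectors, to a Hilbert space with scalar product $(\sigma,\tau)=\iint u\,d\sigma\,d\tau$. The map $\varphi(x)=\delta_x-\mu$ is continuous into this space. Put
$$
R=\max|\varphi|,\qquad S=\sum_i\varphi(\lambda_i),\qquad \Phi(x)=(S,\varphi(x)).
$$
Then $X_N(f)=(S,\sigma)=\int\Phi\psi\,d\mu$.

By minimality of $\mu$, the function $\zeta=V+\int u(\cdot,y)\,d\mu(y)-\text{const}$ is non-negative and vanishes on the support of $\mu$. Moreover $I(\nu)-I(\mu)=\frac12|\nu-\mu|^2+\int\zeta\,d\nu$. Hence (1) is proportional to
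$$
e^{-\beta|S|^2/2}\prod_iw(d\lambda_i),\qquad w(dx)=e^{-\beta N\zeta(x)+\beta u(x,x)/2}\,dx .
$$
Keeping $w$ fixed, define
$$
Z_n(g)=\int\exp\Big[-\tfrac12\beta\Big|g+\sum_{i\le n}\varphi(\lambda_i)\Big|^2\Big]\prod_{i\le n}w(d\lambda_i).
$$

In the ensemble of $n+1$ particles with $g=0$, exchangeability gives $E(S,\varphi(\lambda_{n+1}))=E|S|^2/(n+1)\ge0$. By Jensen's inequality,
$$
\frac{w(D)Z_n(0)}{Z_{n+1}(0)}=E\,e^{\beta(S,\varphi(\lambda_{n+1}))-\beta|\varphi(\lambda_{n+1})|^2/2}\ge e^{-\beta R^2/2}.
$$
Next, let $\nu\le2\mu$ be a probability measure. Its entropy relative to $w$ is bounded above uniformly in $N$, because $\zeta=0$ on its support. Apply Jensen's inequality to the last integration in $Z_{n+1}(g)$, with trial measure $\nu$. The two estimates give
$$
Z_{n+1}(0)\le CZ_n(0),\qquad Z_n(g+\nu-\mu)\le CZ_{n+1}(g), \tag{5}
$$
with $C$ independent of $n,N,g,\nu$.

Take $\nu=\mu+\sigma/k$, with an integer $k\ge\|\psi\|_\infty$. Then $Z_N(\sigma)\le C^{2k}Z_N(0)$, which says that
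$$
E\,e^{-\beta(S,\sigma)}\le C^{2k}e^{\beta|\sigma|^2/2}. \tag{6}
$$
This applies to every multiple of $\sigma$. It therefore suffices to prove convergence in law.

The choice $\nu=\mu$ gives $Z_N(0)\ge C^{-N}$. Thus the empirical measure $\nu_N$ has $I(\nu_N)>I(\mu)+\epsilon$ with probability at most $e^{O(N)-\beta\epsilon N^2}$. By uniqueness of the minimizer, $\nu_N\to\mu$ in probability.

### 2.2 The conditional law of one particle

Let $S_*$ and $\Phi_*$ be formed from the first $N-1$ particles. Given these particles, the density $p$ of $\lambda_N$ satisfies
$$
\ln p=-\beta\Phi_*-\beta N\zeta-v+\text{const},\qquad v(x)=\tfrac12\beta\big[|\varphi(x)|^2-u(x,x)\big]. \tag{7}
$$

Take nested finite partitions of $D$ by cubes with $\mu$-null boundaries and mesh tending to zero. A quantity will be called *negligible* if its upper limit is at most zero when first $N\to\infty$ and then the mesh tends to zero.

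For a cell $A$ of positive $\mu$-mass, let $\mu_A$ be $\mu$ conditioned on $A$. Merge all other cells into a single cell $A_0$, and set $\mu_{A_0}=\mu$. Write $|A|=\int_Adx$, and let $A(x)$ be the cell containing $x$. Note that $E\,p(A)\to\mu(A)$. Let $\bar p$ be the density of $\sum_Ap(A)\mu_A$.

**Lemma 1.** *The expectation of $H=\int\bar p\ln(\bar p/p)\,dx$ is negligible.*

*Proof.* Decompose
$$
H=\Big[\int\bar p\ln\bar p-\int p\ln p\Big]+\int(p-\bar p)\ln p .
$$
By convexity, $\int p\ln p\ge\sum_Ap(A)\ln(p(A)/|A|)$. Since $E\,p(A_0)\to0$, the expectation of the bracket is at most
$$
\int\rho\ln\rho\,dx-\sum_A\mu(A)\ln\frac{\mu(A)}{|A|}+o(1).
$$
This is negligible, because relative entropy converges under refinement of partitions.

In the second term we substitute (7). The contribution of $\zeta$ is non-positive. The contribution of $v$ tends to zero in expectation. What remains is $-\beta E(S_*,\eta(\lambda_N))$, where $\eta(x)=\delta_x-\mu_{A(x)}$. Now
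$$
\sum_i\eta(\lambda_i)=S-N\sum_A[\nu_N(A)-\mu(A)](\mu_A-\mu).
$$
Using $S_*=S-\varphi(\lambda_N)$ and exchangeability, we find
$$
-E(S_*,\eta(\lambda_N))\le R\,E|\eta(\lambda_N)|-\frac{E|S|^2}{N}+\sum_AE\big\{[\nu_N(A)-\mu(A)]\,(S,\mu_A-\mu)\big\}.
$$
The first term is negligible by continuity of $\varphi$, and the second is non-positive. The third tends to zero by (6) and the law of large numbers. ∎

We use the two standard inequalities
$$
\int|p-\bar p|\le\sqrt{2H},\qquad \int\bar p\,|\ln(p/\bar p)|\le H+\sqrt{2H}. \tag{8}
$$
The first shows that $p(\{\rho=0\})\to0$ in probability. It also shows that $r_N=p/\rho$ is tight in $L^1(\mu)$, since $\bar p/\rho$ ranges over a bounded set of finite dimension.

The second shows that $\Phi$ is tight in $L^1(\mu)$, as follows. Put $b=v+\ln\rho\in L^1(\mu)$. For $A\ne A_0$ define
$$
O_A(F)=\int\Big|F-\int F\,d\mu_A\Big|\,d\mu_A,
$$
and put $O_{A_0}=0$. On each cell, $\ln(p/\bar p)=-\beta\Phi_*-b+\text{const}$ holds $\mu$-almost everywhere. Hence $E\,O_{A(\lambda_N)}(\beta\Phi_*+b)$ is negligible.

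We may drop $b$, because its cell averages converge in $L^1(\mu)$. We may also replace $\Phi_*$ by $\Phi=\Phi_*+K_{\lambda_N}$, because the functions $K_x=(\varphi(x),\varphi(\cdot))$ are equicontinuous. By exchangeability, $E\sum_A\nu_N(A)O_A(\Phi)$ is then negligible. Since $\nu_N(A)\to\mu(A)$, the function $\Phi$ is close in $L^1(\mu)$ to its cell averages, with high probability. These averages are tight by (6). Thus $\Phi$ is tight, and so is $\Phi_*$.

### 2.3 Moving a whole particle

Pass to a subsequence along which $(\Phi,\Phi_*,r_N)$ converges in law in $L^1(\mu)^3$, with limit $(\xi,\xi_*,r)$. Then $\int r\,d\mu=1$. By (7), the function $r_Ne^{\beta\Phi_*+b}$ is constant $\mu$-almost everywhere. This property survives the limit, so
$$
r=e^{-\beta\xi_*-b}\Big/\int e^{-\beta\xi_*-b}\,d\mu .
$$

Let $\chi$ be continuous on $D$, and let $G$ be bounded and continuous on $L^1(\mu)$. We evaluate $E[\chi(\lambda_N)G(\Phi)]$ once by conditioning and once by exchangeability, as in the Georgii–Nguyen–Zessin identity [12]. In the limit this gives
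$$
E\int\chi(x)\,G(\xi_*+K_x)\,r(x)\,d\mu(x)=\int\chi\,d\mu\;E\,G(\xi).
$$
Define point values of functions in $L^1(\mu)$ as limits of cell averages. Then for $\mu$-almost every $x$, the value $\xi_*(x)$ exists almost surely, and the law of $\xi-K_x$ has the positive density $r(x)$ with respect to the law of $\xi_*$. Call such points *good*. They are dense in the support.

Compare these densities at two good points $x,y$. In terms of $Y(x)=\xi(x)+\beta^{-1}\ln\rho(x)-\frac12u(x,x)$, the result is
$$
E\,G(Y+K_y-K_x)=E\Big[G(Y)\,e^{\beta[Y(y)-Y(x)]-\beta|\delta_y-\delta_x|^2/2}\Big] \tag{9}
$$
for every measurable $G\ge0$. For neutral $\tau$ carried by finitely many good points, let
$$
\Theta(\tau)=E\exp\Big[\beta\int Y\,d\tau-\tfrac12\beta|\tau|^2\Big].
$$
Equation (9) gives
$$
\Theta(\tau+\delta_y-\delta_x)=\Theta(\tau). \tag{10}
$$
So $\Theta=1$ when $\tau$ has integer coefficients, and $\Theta$ is finite everywhere by Hölder's inequality. We must show that $\Theta=1$ for real coefficients. Approximation in norm will not do this: for $u=-|x-y|$, the measures with integer coefficients are not dense.

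### 2.4 Moving a fraction of a particle

**Lemma 2.** *Let $B$ be a positive definite $n\times n$ matrix with $B_{ii}\le\delta$ for all $i$, and $\sum_{i,j\le k}B_{ij}\le1$ for all $k$. Let $\Psi>0$ be $\mathbb Z^n$-periodic, and suppose that $\Psi(t)e^{t\cdot Bt/2}$ is the Laplace transform of a positive measure. Put $\mathbf 1=(1,\dots,1)$. Then $\ln\Psi(t+s\mathbf 1)-\ln\Psi(t)\to0$ as $\delta\to0$, uniformly in $s,t,n,B,\Psi$.*

*Proof.* Write $\Psi(t)=\int e^{-(t+\alpha)\cdot B(t+\alpha)/2}\,\gamma(d\alpha)$, with $\gamma\ge0$. By uniqueness of Laplace transforms, $\gamma$ is periodic. Thus $\Psi$ is a mixture of translates of
$$
\vartheta(t)=\sum_{m\in\mathbb Z^n}e^{-(t+m)\cdot B(t+m)/2},
$$
and it suffices to treat $\vartheta$.

Regev and Stephens-Davidowitz [13] proved that every such lattice sum satisfies
$$
\vartheta(t)^2\vartheta(t')^2\le\vartheta(0)^2\,\vartheta(t+t')\,\vartheta(t-t').
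$$
On any line parallel to $\mathbf 1$, choose $t$ where the periodic function $\vartheta$ is largest, and take $t'=s\mathbf 1$. We obtain
$$
1\ge\frac{\vartheta(t+s\mathbf 1)}{\vartheta(t)}\ge\Big[\frac{\vartheta(s\mathbf 1)}{\vartheta(0)}\Big]^2 .
$$

Put $\|q\|^2=q\cdot B^{-1}q$. Give $q\in\mathbb Z^n$ a probability proportional to $e^{-2\pi^2\|q\|^2}$, and let $Q_k=q_1+\dots+q_k$. Poisson summation gives
$$
\vartheta(s\mathbf 1)/\vartheta(0)=E\cos2\pi sQ_n\ge1-4\pi_0,\qquad \pi_0=\Pr(Q_n\ge1).
$$
It remains to show that $\pi_0\to0$.

A Gaussian lattice sum is largest when it is centred. Completing the square therefore gives $E\,e^{2\pi q\cdot t}\le e^{t\cdot Bt/2}$, as in Ref. [14]. Condition on an event $F$, apply Jensen's inequality, and optimize over $t$. This yields
$$
2\pi^2\,\|E(q\mid F)\|^2\le\ln\frac1{\Pr(F)} . \tag{11}
$$
In particular, $\Pr(q_i\ne0)\le\delta'=2e^{-2\pi^2/\delta}$.

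We now bisect repeatedly, in the manner of the mistake trees of learning theory [15]. Suppose that $F\subset\{Q_n\ge1\}$ and $\Pr(F)\ge3\delta'$. As $k$ runs from $0$ to $n$, the number $\Pr(Q_k\ge1\mid F)$ goes from $0$ to $1$ in steps of size at most $\frac13$. For some $k$ it lies in $[\frac13,\frac23]$. Split $F$ according to whether $Q_k\ge1$.

On the two parts, the conditional means of $Q_k$ differ by at least $1$. By the assumption on $B$, the conditional means of $q$ then differ by at least $1$ in norm. The split thus raises the average of $\|E(q\mid F)\|^2$ by at least $\frac29$.

Starting from $\{Q_n\ge1\}$, we can perform $J$ rounds of splitting whenever $3^{-J}\pi_0\ge\delta'$. Each final event has probability at least $3^{-J}\pi_0$, so (11) gives
$$
\tfrac49\pi^2J\le\ln(1/\pi_0)+J\ln3 .
$$
Hence $3J\le\ln(1/\pi_0)$. If $\pi_0$ stayed away from zero as $\delta\to0$, we could let $J\to\infty$, a contradiction. ∎

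Fix good points $x,y$ and a path joining them in the support. Approximate the path by chains of good points $x=x_0,\dots,x_n=y$, with steps tending to zero. By uniform continuity of $\varphi$, each chain divides into a fixed number of consecutive blocks, within which $\beta|\varphi(x_i)-\varphi(x_j)|^2\le\frac12$.

For one block, with increments $h_i=\delta_{x_i}-\delta_{x_{i-1}}$, take
$$
\Psi(t)=\Theta\Big(\tau+\sum_it_ih_i\Big),\qquad B_{ij}=\beta(h_i,h_j).
$$
By (10) and the definition of $\Theta$, Lemma 2 applies. If $B$ is singular we first add a small multiple of the identity, which only multiplies the Laplace transform by a Gaussian one.

The estimate is uniform in $\tau$, so we can sum it over the blocks and let the step size tend to zero. We obtain $\Theta(\tau+s(\delta_y-\delta_x))=\Theta(\tau)$ for all real $s$. Hence $\Theta\equiv1$, and $\int Y\,d\tau$ is a centred Gaussian of variance $|\tau|^2/\beta$.

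Finally, sample $x_0,x_1,\dots$ independently from $\mu$, and put $\tau_n=n^{-1}\sum_{i=1}^n\psi(x_i)(\delta_{x_i}-\delta_{x_0})$. Almost surely $\tau_n\to\sigma$ in norm and $\int Y\,d\tau_n\to\int Y\,d\sigma$. So $\int Y\,d\sigma$ is a centred Gaussian of variance $|\sigma|^2/\beta$. Every subsequential limit $\int\xi\,d\sigma$ of $X_N(f)$ therefore has the law stated in (3). This proves Theorem 1.

## 3. Slowly diverging interactions

A narrow repulsive core adds to the Fourier coefficients of $u$, but the particles can avoid it. It can therefore hide a weak attraction without spoiling positive definiteness. We hide an attraction at two frequencies, $M$ and $2M+1$, whose interference acts on the frequency $1$.

### 3.1 Two trial densities

For $m=(m_1,m_2)\in\mathbb C^2$ and $(x,\theta)\in\mathbb T^2$, let
$$
g_m(x,\theta)=\operatorname{Re}\big[\bar m_1e(\theta)+\bar m_2e(2\theta+x)\big],\qquad G_m(x)=\max_\theta g_m(x,\theta).
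$$

**(a)** *There are $\eta>0$ and a smooth probability density $F_0$ on $\mathbb T^2$, with uniform $x$-marginal, such that*
$$
\Big|\int e(\theta)F_0\Big|^2+\Big|\int e(2\theta+x)F_0\Big|^2>1+3\eta .
$$
Indeed, for the measure carried by the curve $2\pi\theta=t\sin2\pi x$, the left side is $J_0(t)^2+J_1(2t)^2=1+t^2/2+O(t^4)$. Fix a small $t$ and smooth in $\theta$.

**(b)** *Let $\mathcal M=\{m:|m_1|,|m_2|\le1,\ |m|^2\ge1+\eta\}$. There are $\eta'>0$ and finitely many smooth probability densities $F$ on $\mathbb T^2$, each with an $x$-marginal of the form $1+\cos2\pi(x-x_0)$, such that for every $m\in\mathcal M$ one of them satisfies*
$$
\int g_mF\ge\int G_m\,dx+\eta' .
$$
Both components of $m\in\mathcal M$ are non-zero. After translating $x$ and $\theta$ we may take them positive. Then $G_m(x)$ is the maximum of $m_1\cos s+m_2\cos t$ over $s,t\in[-\pi,\pi]$ with $t-2s\equiv2\pi x$ modulo $2\pi$.

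This function is even. Shrinking a maximizing pair $(s,t)$ towards zero shows that it is strictly decreasing on $[0,\frac12]$. Hence $\int G_m\cos2\pi x\,dx>0$. The density
$$
F=(1+\cos2\pi x)\,e^{Jg_m}\Big/\int e^{Jg_m}d\theta
$$
therefore gives $\int g_mF>\int G_m\,dx$ when $J$ is large. Compactness of $\mathcal M$ proves (b).

### 3.2 One step of the construction

Fix an even smooth function $\chi\ge0$ of integral one, supported in $[-1,1]$, non-increasing on $[0,1]$, and with non-negative Fourier transform. The convolution square of a symmetric unimodal bump will do.

Let $u_0$ be smooth and even, with coefficients $c_k>0$ for $k\ge1$. Let $j\ge2$ be an integer, put $M=\lfloor N^{1/(j+1)}\rfloor$, and define for $|x|\le\frac12$
$$
h_N(x)=\frac{2a}\delta\,\chi\Big(\frac{Nx}\delta\Big)-\frac{2a}N\big[\cos2\pi Mx+\cos2\pi(2M+1)x\big]. \tag{12}
$$
The first term is the core. Its Fourier coefficients are non-negative, and at $M$ and $2M+1$ they equal $(2+o(1))a/N$. The second term subtracts $a/N$ at these two frequencies. So all coefficients of $h_N$ are non-negative when $N$ is large.

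**Lemma 3.** *There is an absolute constant $\delta>0$ with the following property. For $a$ large enough, depending on $u_0$ and $j$, and for all large $N$, the $N$-particle gas with interaction $u_0+h_N$ has $E|T_1|\ge j$ for all $\beta\in[1/j,j]$.*

*Proof.* We may assume that $\int u_0=0$. Below, $C$ denotes absolute constants, while $C_0$ may depend on $u_0$ and $j$ but not on $a$ or $N$. All limits $N\to\infty$ are uniform in $\beta\in[1/j,j]$.

For any of the densities $F$ of Sec. 3.1, with $x$-marginal $\nu$, let $q(x)$ be $F(x,Mx)$ normalized to total mass one. Then $q\le C$. Expanding $F$ in a Fourier series shows that $u_0*(q-\nu)$ is smaller than any power of $N$. It also shows that $\int g_m(x,Mx)\,q\,dx\to\int g_mF$, uniformly for bounded $m$.

*Both frequencies condense.* Put $m=(T_M,T_{2M+1})/N$. Up to a constant, the energy is
$$
\sum_{k\ge1}c_k|T_k|^2+(\text{core energy})-aN|m|^2 .
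$$
Take the density $q$ belonging to $F_0$, and cut the circle into $N$ arcs of equal $q$-mass. Place one particle in the middle third, by mass, of each arc. These configurations have volume at least $N!\,(CN)^{-N}\ge e^{-CN}$. Their core energy vanishes if $\delta$ is small. They satisfy $T_k=N\int e(kx)\,q\,dx+O(k)$, so that $\sum c_k|T_k|^2\le C_0$ and $|m|^2>1+3\eta$.

Comparison with these configurations gives
$$
\Pr(|m|^2<1+2\eta)\le e^{CN+C_0-\beta a\eta N},
$$
which tends to zero if $a$ is large. The same comparison gives $T_k/N\to0$ in probability for each fixed $k\ne0$. Thus $\nu_N$ tends to the uniform measure.

*The field at a particle.* Let $m_*$ be $m$ with the last particle omitted. Then $m_*\in\mathcal M$ with probability tending to one. The last particle feels the potential
$$
U(x)=U_0(x)+U_c(x)-2a\,g_{m_*}(x,Mx),
$$
where $U_0=\sum_{i<N}u_0(\cdot-\lambda_i)$ and $U_c\ge0$ comes from the cores. Its conditional density is $p=e^{-\beta U}/z$. Since $\int U\le2a$, Jensen's inequality gives $\ln z\ge-2a\beta$.

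Let $W_i=\sum_{l\ne i}u_0(\lambda_i-\lambda_l)$. Positive definiteness gives $EW_N\ge-u_0(0)$. On the other hand,
$$
W_N\le U(\lambda_N)+4a\le6a-\beta^{-1}\ln p(\lambda_N).
$$
Because $\int p\,(\ln p)_-\le1$, these two bounds imply
$$
E|W_N|\le12a+C_0 . \tag{13}
$$
Exchangeability and the convergence of $\nu_N$ also give
$$
E\,U(\lambda_N)\ge-u_0(0)-2a\,E\int G_{m_*}\,dx-o(1). \tag{14}
$$

*Relocating the particle.* Since $\int p\ln p\ge0$, the Gibbs variational principle gives
$$
\int Up\le\int U\tilde q+\beta^{-1}\int\tilde q\ln\tilde q \tag{15}
$$
for every probability density $\tilde q$. Choose $F$ from (b) according to $m_*$, making an arbitrary choice if $m_*\notin\mathcal M$. Let $\Gamma$ be the set of points within $\delta/N$ of one of the other particles; its length is at most $2\delta$. Let $\tilde q$ be the corresponding $q$, conditioned on the complement of $\Gamma$.

For small $\delta$ we have $q(\Gamma)\le\frac12$. Hence $\tilde q\le C$ and $\|\tilde q-q\|_1\le C\delta$. Moreover $\int U_c\,\tilde q=0$, and
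$$
\int U_0\,\tilde q\le2\Big|\int U_0\,q\Big|+C\int_\Gamma|U_0| .
$$
The form of the marginal gives $|\int U_0\,q|\le c_1(|T_1|+1)+o(1)$. Within $\delta/N$ of $\lambda_i$ we have $|U_0-W_i|\le C_0$. So (13) gives $E\int_\Gamma|U_0|\le24\delta a+C_0$.

Substituting these bounds and (b) into (15), we find
$$
E\,U(\lambda_N)\le2c_1E|T_1|-2a\,E\int G_{m_*}\,dx-2a\eta'+C\delta a+C_0+o(1).
$$
Fix $\delta$ so that $C\delta\le\eta'$, and compare with (14). The result is
$$
2c_1E|T_1|\ge a\eta'-C_0-o(1),
$$
which proves the lemma. ∎

### 3.3 Iteration

Start from a multiple of a Poisson kernel with maximum $\frac14$. For $j=2,3,\dots$, apply Lemma 3 to the interaction constructed so far, and add the resulting $h_{N_j}$. The height of the core is fixed before $N_j$ is chosen. We can therefore take $N_j$ so large that the following conditions hold.

1. We have $|h_{N_j}|\le2^{-j}L$ and $\int|h_{N_j}|\le2^{-j}$.
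2. The trigonometric part of (12) has $C^j$ norm at most $2^{-j}$. This is possible because $M^j/N\to0$.
3. The new interaction still satisfies $u'<0$ on $(0,\frac12)$ and $u''(0)<0<u''(\frac12)$. These conditions are open among even $C^2$ functions, and adding the core preserves them.
4. For each $i<j$, the value of $E|T_1|$ for $N_i$ particles changes by at most $2^{-j}$, uniformly in $\beta\in[1/i,i]$. This follows from dominated convergence, since $h_N\to0$ away from the origin and $h_N\ge-4a/N$.

The cores shrink to the origin, so the limit $u$ is smooth elsewhere. It is integrable and monotone, satisfies $|u|\le L$, and has all $c_k>0$. For $N_j$ particles and $\beta\in[1/j,j]$ it gives $E|T_1|\ge j-1$. By (4), the variance of $\sum_i\cos2\pi\lambda_i$ equals $\frac12E|T_1|^2$. This proves Theorem 2.

## 4. Nearly logarithmic interactions

For $\beta>2$ no extra core is needed. We weaken the logarithm near the multiples of a large frequency $M$, so that the particles collapse onto a lattice. The threshold, and the convexity estimate (17), are familiar from the mean-field theory of point vortices [16].

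Choose a rational $\delta\in(0,\frac12)$ such that $\kappa=\frac12\beta(1-\delta)^3>1$. Suppose that $u_0+\ln|2\sin\pi x|$ is smooth, even and of mean zero, and that the coefficients of $u_0$ satisfy
$$
\frac{\delta}{4k}\le c_k\le\frac1{2k}\qquad(k\ge1). \tag{16}
$$
Fix $\epsilon>0$ and a positive integer $l$. Let $M\to\infty$ through values for which $M/l$ and $\delta M/l$ are integers. Put $N=(1-\delta)M$ and $r=e^{-\epsilon M}$, and define
$$
h(x)=\frac{1-\delta}{M}\,(1+\delta\cos2\pi lx)\,\ln|1-(1-r)e(Mx)| .
$$
For large $M$ this function is smooth, has mean zero, and satisfies $|h|\le\epsilon$. Its coefficients at $k\ge1$ vanish unless $k=nM$ or $k=nM\pm l$, with $n\ge1$. They lie between $-(1-\delta)/2k$ and $0$. Since $2kc_k\to1$, the interaction $u_0+h$ again satisfies (16) when $M$ is large.

Let $\Delta(\theta)=\ln\big(|1-(1-r)e(\theta)|/r\big)\ge0$. Up to a constant factor, the Boltzmann weight of $u_0+h$ is
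$$
\exp\Big[-\beta\sum_{i<j}u_0(\lambda_i-\lambda_j)+\alpha|T_l|^2-\Xi\Big],\qquad \alpha=\tfrac12\beta(1-\delta)\delta\epsilon,
$$
where
$$
\Xi=\frac{\beta(1-\delta)}M\sum_{i<j}\big[1+\delta\cos2\pi l(\lambda_i-\lambda_j)\big]\,\Delta(M\lambda_i-M\lambda_j).
$$

*Upper bound.* We have $\Xi\ge N^{-1}\sum_i\kappa\sum_{j\ne i}\Delta(M\lambda_i-M\lambda_j)$. Convexity of the exponential gives
$$
\int e^{-\Xi}\,d\lambda\le\Big(\int e^{-\kappa\Delta(\theta)}\,d\theta\Big)^{N-1}\le(Cr)^{N-1}=r^Ne^{o(N^2)}. \tag{17}
$$
Here we used $\kappa>1$ and $|1-(1-r)e(\theta)|\ge c(r+|\theta|)$ for $|\theta|\le\frac12$.

The kernel $u_0$ is lower semicontinuous and has minimal energy zero. Hence $\sum_{i<j}u_0\ge-o(N^2)$, uniformly over configurations. Put $s=\sin(\pi\delta)/[\pi(1-\delta)]$. The total weight of the event $|T_l|\le sN/2$ is then at most
$$
r^N\exp\big[(\tfrac14\alpha s^2+o(1))N^2\big]. \tag{18}
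$$

*Lower bound.* Let $\nu$ be the uniform probability measure on the set where the fractional part of $lx$ lies in $[0,1-\delta)$. This set contains exactly $N$ points of the lattice $M^{-1}\mathbb Z/\mathbb Z$. Place one particle within $r/M$ of each. These configurations have volume at least $r^Ne^{-o(N^2)}$. On them $\Xi=O(N)$ and $|T_l|/N\to s$.

The coefficients of $\nu$ vanish off the multiples of $l$, and $|\hat\nu_{nl}|\le1/n$. Since the particles are separated by at least $1/2M$, the Riemann sums for the energy converge:
$$
\frac1{N^2}\sum_{i<j}u_0(\lambda_i-\lambda_j)\to\sum_{k\ge1}c_k|\hat\nu_k|^2\le\frac1l .
$$
The partition function is therefore at least
$$
r^N\exp\big[(\alpha s^2-\beta/l-o(1))N^2\big]. \tag{19}
$$

If $l>2\beta/(\alpha s^2)$, then (18) and (19) show that $|T_l|>sN/2$ with probability tending to one. Since $f$ is not a trigonometric polynomial, we can choose such an $l$ with $\hat f_l\ne0$. By (4), for large $M$,
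$$
\operatorname{Var}X_N(f)\ge\tfrac14s^2|\hat f_l|^2N^2>2N^2/\omega_N .
$$

Now start from the pure logarithm and repeat this step indefinitely. For fixed $N$, the variance is continuous under uniform perturbations of $u$. We can thus choose the successive values of $\epsilon$ with arbitrarily small sum, and so small that each earlier variance stays above $N^2/\omega_N$. The perturbations converge uniformly, and (16) persists in the limit. This proves Theorem 3.

## 5. Conclusion

Under the assumptions of Theorem 1, the inverse-kernel rule holds for every continuous positive definite interaction, and all cumulants beyond the second vanish. The theorem covers fixed and free boundaries in any dimension. It applies, for example, to $-|x-y|^s$ with $0<s<2$ and to $e^{-|x-y|^2}$. The shape of the equilibrium density enters (3) only through the mean.

On the circle, Theorems 1 and 2 locate the limit of this generality. Positive Fourier coefficients suffice when the interaction is continuous at the origin. They do not suffice under any unbounded majorant, even for a force that is repulsive and smooth at all positive distances. A theorem for singular kernels must therefore assume more than positivity and an upper bound on the singularity. By Theorem 3, for $\beta>2$ it is not even enough that the kernel be uniformly close to the logarithm, with comparable Fourier coefficients.

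Three questions remain open here. Theorem 1 treats the potentials of measures $\psi\mu$ with bounded $\psi$, rather than all functions of finite predicted variance. The counterexamples give failure along a subsequence of $N$ only. Finally, I have not determined whether a continuous perturbation of the logarithm that preserves positive definiteness can violate the rule when $\beta\le2$.
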